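# Global Convergence of Annealed Lipschitz Regularized GANs with Neural Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lipschitz regularization makes the gradient of the optimal discriminator point from generated samples to real ones. This does not imply that a neural generator trained with that gradient reaches the target. We prove that it does when the real data are introduced gradually. For any smooth positive density on a cube, a two-layer ReLU generator of width $\varepsilon^{-6}$, trained by plain stochastic gradient descent on fresh latent samples, reaches divergence $O(\varepsilon)$ in $\varepsilon^{-4}$ steps. The discriminator need only be nearly optimal on average. A second theorem treats arbitrary bounded targets, including singular and disconnected ones. A progressively grown generator learns them in a number of steps polynomial in the dimension, the inverse accuracy, and the weight norm needed to represent the score. Both theorems follow from a tracking inequality that needs neither convexity nor gradient domination.

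**Keywords:** Lipschitz regularization, generative adversarial nets, global convergence, annealing, mode collapse

## 1. Introduction

Zhou et al. (2019), and at greater length Zhou, Liang, Yu and Zhang (manuscript), explain the success of Lipschitz regularized GANs (LGANs) through the optimal discriminator. They show that its gradient at a generated sample points to a real sample, and that the target is the only equilibrium. Their aim is a guarantee of convergence.

These results describe one instant of training, and they treat samples as free to move independently. An actual generator is a network, so each update moves a continuum of samples at once. Its loss is nonconvex in the weights, even at infinite width. Existing global guarantees for neural generators accordingly restrict the target to a special parametric family, or the discriminator to a small class (Section 5).

We prove global convergence for nonparametric targets and the full Lipschitz class. The main change to training is *annealing*: the distribution shown as real starts at the generator's initial distribution and moves slowly to the target. Mehrjou et al. (2017) proposed this procedure and conjectured that it is stable in the nonparametric limit. Our results concern finite networks, discrete stochastic steps and imperfect discriminators.

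- **A fixed generator.** A two-layer ReLU network with a skip connection learns every smooth positive density on a cube, at a polynomial rate whose exponent does not depend on the dimension (Theorem 3).
- **A growing generator.** A residual network with noise inputs, grown one block at a time, learns every bounded target in polynomially many steps if its blocks can represent the score (Theorem 6). In fixed dimension, random ReLU features of polynomial width always can (Corollary 7).

Section 2 introduces the objective, and Section 3 the tracking inequality. Section 4 states the convergence theorems. Section 5 reviews related work and Section 6 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\kappa(f)$ for the Lipschitz constant, and $W_1$ for the Wasserstein distance. The target is $P_t$, the latent distribution is $P_s$, and $P_g=g_\#P_s$. The symbols $\xi,\xi'$ denote independent standard Gaussian vectors. The law of $g(z)+\varepsilon\xi$ is $P_g^\varepsilon$. All distributions have finite first moments.

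### 2.2 The Lipschitz Regularized Objective

Let $\phi,\varphi:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz, with Lipschitz derivatives, and suppose

$$\phi(0)=\varphi(0)=0,\qquad \phi'(0)=-\varphi'(0)=c_0>0 .$$

After normalization, this covers the Wasserstein loss, the logistic loss of the original GAN, and the loss $x+\sqrt{x^2+1}$ of Zhou et al. (2019). For $\rho\ge0$, put

$$J(f;P,Q)=-\mathbb E_P\,\phi(f)-\mathbb E_Q\,\varphi(f)-\frac\rho2\kappa(f)^2,\qquad D(P,Q)=\sup_{\kappa(f)\le1}J(f;P,Q).$$

Taking $\phi(x)=\varphi(-x)=x$ and $\rho=0$ gives $D=W_1$. For $\rho>0$ we have $J\le\kappa(f)W_1-\rho\kappa(f)^2/2$, so the cap $\kappa(f)\le1$ is inactive once $W_1\le\rho/2$.

**Proposition 1** *The objective has the following properties.*

*(a) $0\le D\le W_1$. Both $D$ and $J(f;\cdot,\cdot)$, for $\kappa(f)\le1$, are 1-Lipschitz in each distribution with respect to $W_1$.*

*(b) If $\kappa(T)\le\Lambda$ and $\Lambda\ge1$, then $D(T_\#P,T_\#Q)\le\Lambda^2D(P,Q)$.*

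*(c) If $P,Q$ are supported in the ball of radius $b\ge1$, then $W_1(P,Q)^2\le Cb^2D(P,Q)$, where $C$ depends only on $\phi,\varphi,\rho$.*

Part (a) makes small errors in sample positions harmless, which is false for unregularized GANs. Part (b) says that a small deformation applied to both distributions barely increases the loss.

## 3. From Informative Gradients to Convergence

### 3.1 Informative Gradients Can Cancel in the Generator

Let $P_s$ and $P_t$ be uniform on $[0,1]$, let $D=W_1$, and let $g_n(z)=\frac12+\frac14\sin(2\pi nz)$. The loss is positive and independent of $n$. The optimal discriminator gives the sample $g_n(z)$ the unit gradient $\operatorname{sign}\sin(2\pi nz)$, which is the correct direction.

The output weights, however, receive the integral of this function against the hidden features. For bounded Lipschitz features the integral is $O(1/n)$. A convergence proof must therefore control the generators that training visits.

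### 3.2 Tracking a Moving Target

We first give the idea informally. Let the target $Q_u$, $0\le u\le1$, move along a Lipschitz vector field $V_u$. Suppose some weight direction $v$ moves the generated samples along the same field. By Proposition 1(b), following $v$ would increase the loss $\Phi$ at rate at most $C\Phi$. Not following it adds at most $\|v\|\|\nabla\Phi\|$. With total training time $\tau$, gradient descent thus gives

$$\frac{d\Phi}{du}\le C\Phi+\|v\|\|\nabla\Phi\|-\tau\|\nabla\Phi\|^2\le C\Phi+\frac{\|v\|^2}{4\tau}.$$

A loss that starts at zero stays small. The algorithm need not know $v$, and no lower bound on $\|\nabla\Phi\|$ is used.

The actual loss is nonsmooth, so we work with its Moreau envelope. Call $F:\mathbb R^p\to[0,\infty]$ *$\ell$-weakly convex* if it is lower semicontinuous, its domain is nonempty and closed, and $F+\frac\ell2\|\cdot\|^2$ is convex. Define

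$$\Psi_F(\theta)=\min_{\theta'}\ F(\theta')+\ell\|\theta'-\theta\|^2 ,$$

and call the unique minimizer the *proximal point*.

**Lemma 2 (Tracking)** *Let $F,F'$ be $\ell$-weakly convex, let $0<\eta\le1/\ell$, and let $\theta\in\operatorname{dom}F'$. Let $\check\theta$ be the proximal point of $F$ at $\theta$. Suppose that a vector $w$ and a number $e$ satisfy*

$$F'(\check\theta+w)\le F(\check\theta)+e. \tag{1}$$

*Suppose that a random vector $G$, a vector $r$ and a number $\delta\ge0$ satisfy, for all $\theta'$,*

$$F'(\theta')\ge F'(\theta)+\langle\mathbb EG+r,\theta'-\theta\rangle-\tfrac\ell2\|\theta'-\theta\|^2-\delta. \tag{2}$$

*Then the projection $\theta^+$ of $\theta-\eta G$ onto $\operatorname{dom}F'$ satisfies*

$$\mathbb E\,\Psi_{F'}(\theta^+)\le\Psi_F(\theta)+e+\frac{2\|w\|^2}{\eta}+\eta\|r\|^2+2\eta\ell\delta+\ell\eta^2\,\mathbb E\|G\|^2 .$$

## 4. Annealed Lipschitz Regularized GANs

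### 4.1 Convergence with a Fixed Generator

Let $\Omega=[0,1]^d$. Let $P_s$ be uniform on $Z=[0,1]^m$, where $m\ge d$, and put $R=\sqrt m+1$. The generator is

$$g(z)=(z_1,\dots,z_d)+\frac1{2R\sqrt M}\sum_{j=1}^M a_j\,(w_j\cdot z-b_j)_+ .$$

Initially $a_j=0\in\mathbb R^d$, $w_j$ is uniform on the unit sphere, and $b_j$ is uniform on $[-R,R]$, all independently. The annealed target is

$$Q_u=(1-u)\,\mathrm{Unif}(\Omega)+uP_t .$$

To sample it, replace a real sample by uniform noise with probability $1-u$.

Fix $\varepsilon>0$ and a number of steps $N$, and set $\eta=1/(\varepsilon N)$. Step $k=0,\dots,N-1$ has two parts.

1. The discriminator chooses $f_k$ with $\kappa(f_k)\le1$, depending on the past in any way. Its optimality gap is
$$\delta_k=D(P^\varepsilon_{g_k},Q_{(k+1)/N})-J(f_k;P^\varepsilon_{g_k},Q_{(k+1)/N}).$$
2. The generator draws fresh $z\sim P_s$ and $\xi$. It takes one gradient step of size $\eta$, in all its weights, on $-\phi(f_k(g(z)+\varepsilon\xi))$.

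The gradient of $f_k$ exists almost surely at the noisy sample.

**Theorem 3** *Let $P_t$ have a smooth positive density on $\Omega$, and let $\beta\in(0,1)$. There are $C,\varepsilon_0>0$ with the following property. If*

$$\varepsilon\le\varepsilon_0,\qquad M\ge\varepsilon^{-6},\qquad N\ge\varepsilon^{-4},\qquad \frac1N\sum_k\mathbb E\,\delta_k\le\varepsilon^3,$$

*then with probability at least $1-\beta$,*

$$\max_{0\le k\le N}D(P_{g_k},Q_{k/N})\le C\varepsilon\qquad\text{and}\qquad W_1(P_{g_N},P_t)\le C\sqrt\varepsilon .$$

*For $D=W_1$, the last bound improves to $C\varepsilon$. The constants depend on $m,d,\beta$, the objective, a lower bound for the density, and upper bounds for finitely many of its derivatives.*

The target may have any number of modes. The guarantee holds at every step, so mode collapse does not occur even temporarily.

**Corollary 4** *For every $\gamma>0$ there is one choice of hyperparameters and discriminator accuracy that achieves $W_1(P_{g_N},P_t)\le\gamma$, with probability at least $1-\beta$, for every distribution $P_t$ on $\Omega$. Here the real samples are first perturbed by small Gaussian noise and reflected into $\Omega$.*

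**Remark 5** *There are two ways to meet the condition on $\delta_k$.*

*First, one can maximize $J$ on empirical distributions of $\varepsilon^{-O(d)}$ samples. This is a finite concave program, and its solution extends to $\mathbb R^d$ with the same Lipschitz constant. Proposition 1(a) bounds the gap. The whole algorithm then runs in polynomial time for fixed dimensions.*

*Second, the players can be trained simultaneously. Over $n$ steps the objective changes by $O(n\eta)$, uniformly in $f$. A discriminator with expected regret $\mathcal R(n)$ on each window of $n$ steps therefore has average gap $O(\mathcal R(n)/n+n\eta)$. Any sublinear regret suffices when $N$ is large enough.*

### 4.2 Polynomial Convergence for Arbitrary Targets

The constant in Theorem 3 can be exponentially large for sharply concentrated targets, because the factors in Proposition 1(b) accumulate. A generator that grows and receives fresh noise avoids this.

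Let $P_t$ be any distribution on the unit ball of $\mathbb R^d$, and let $\varepsilon\le1/2$. In this subsection $Q_u=P_t*\mathcal N(0,uI)$, with density $q_u$. Fix features $\chi:\mathbb R^d\to\mathbb R^M$ with $\|\chi\|\le1$ and $\kappa(\chi)\le1$. Assume that for some $B\ge\sqrt d$ there are matrices $A_u$, measurable in $u$, such that

$$\|A_u\|\le B,\qquad \mathbb E_{Q_u}\|A_u\chi-\nabla\log q_u\|\le\frac{\varepsilon^6}{B^2}\qquad\text{for }\frac{\varepsilon^2}d\le u\le\varepsilon^{-2}+1. \tag{3}$$

The algorithm does not use these matrices. Its discriminators are bounded as well as Lipschitz, which gives the distance

$$d_L(P,Q)=\sup\{\mathbb E_Qf-\mathbb E_Pf:\ |f|\le1,\ \kappa(f)\le L\}.$$

Set

$$\lambda=1/\lceil B^4\varepsilon^{-6}\rceil,\qquad N=\lambda^{-6},\qquad \eta=1/N,\qquad h=(2\lambda+\lambda^2)/N .$$

Start at level $u=\varepsilon^{-2}$ with the generated distribution $\mathcal N(0,uI)$. Each stage freezes the existing generator and appends the block

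$$x\ \mapsto\ y+\theta\chi(y)+\lambda\xi',\qquad y=x+\sqrt\lambda\,\xi,$$

initialized at $\theta=0$. Let $P_\theta$ be its output law, and put

$$u_k=u+\lambda+\lambda^2-kh,\qquad L_k=\lambda^{-1/2}(1+hB)^{N-k}.$$

At step $k=0,\dots,N-1$, the discriminator supplies any admissible $f_k$ that is $\lambda^5$-optimal for $d_{L_{k+1}}(P_\theta,Q_{u_{k+1}})$. The block takes one stochastic gradient step of size $\eta$ on $-\mathbb E_{P_\theta}f_k$ and is projected onto $\|\theta\|\le(k+1)hB$.

The stage ends at level $u-\lambda$. We stop at the last level that is at least $\varepsilon^2/d$, and project the final samples onto the unit ball.

**Theorem 6** *Under (3), the final generator satisfies $\mathbb E\,W_1(P_g,P_t)\le C\varepsilon$ with an absolute constant $C$. It has at most $\varepsilon^{-2}\lambda^{-1}$ blocks and uses at most $\varepsilon^{-2}\lambda^{-7}$ gradient steps. Both numbers are polynomial in $B$ and $1/\varepsilon$.*

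The blocks need only represent the score of the noised data. They need not represent the gradient of any discriminator.

**Corollary 7** *Fix $d$ and let $\varepsilon$ be small. With probability at least $0.99$, random ReLU features of width $\varepsilon^{-O(d)}$, applied to a clipped and rescaled input, satisfy (3) with $B=\varepsilon^{-O(d)}$ for all targets simultaneously.*

### 4.3 Summing Up

With annealing, gradient training of a neural generator converges globally against nearly optimal Lipschitz discriminators. The scope of this statement is as follows.

- We do not prove convergence without annealing, or for generator losses other than the minimax loss.
- In Theorem 3 both layers are trained, but the hidden weights move little. Corollary 4 is qualitative. The polynomial bound for singular targets uses the growing generator.
- The step counts are for the generator. An accurate discriminator can cost $\varepsilon^{-O(d)}$. We have not optimized the exponents.

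## 5. Related Work

**Neural generators.** Lei et al. (2020) prove global convergence for one-layer generators, quadratic discriminators and realizable targets. Balaji et al. (2021) treat wide generators against a linear discriminator. No et al. (2021) exclude spurious stationary points for an infinitely wide generator against finitely many discriminator features. Allen-Zhu and Li (2023) learn targets with a hierarchical sparse coding structure. Chu et al. (2020) give conditions for reaching stationary points. To our knowledge, Theorem 3 is the first global rate in Wasserstein distance for a fixed, gradient-trained GAN generator with continuous latent input and a nonparametric class of targets.

**Freely moving samples.** Gu et al. (2022), Milne et al. (2021) and Malik and Huang (2024) study samples that follow Lipschitz discriminators. Chizat et al. (2026) give rates for gradient flows of kernel discrepancies. The cancellation of Section 3.1 does not arise for free samples.

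**Annealing.** Besides Mehrjou et al. (2017), our procedures borrow instance noise from Arjovsky and Bottou (2017), and progressive growth and noise inputs from Karras et al. (2018, 2019). Nitanda and Suzuki (2018) also append layers during adversarial training. Gargiani et al. (2020) analyze stochastic homotopy methods under a local gradient domination condition, which Lemma 2 does not need.

**Techniques.** The envelope analysis for a fixed objective is due to Davis and Drusvyatskiy (2019), and Jin et al. (2020) allow inexact maximization. The window argument in Remark 5 follows Lin et al. (2020). The flow in Lemma 8 and the composition estimate (5) go back to Moser (1965, 1966). Bach (2023) identified the Sobolev space in Lemma 9. Theorem 6 parallels the diffusion guarantee of Chen et al. (2023a). Its use of noise to stop error growth resembles the corrector steps of Chen et al. (2023b).

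## 6. Conclusion

The Lipschitz regularized loss tolerates small errors in sample positions and is stable when both distributions are deformed together. These two properties let gradient descent follow a slowly moving target without a gradient domination inequality. For neural generators, this gives an annealed form of the convergence guarantee that Zhou et al. sought. Whether annealing can be dispensed with remains open.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

(a) The choice $f=0$ gives $D\ge0$. Convexity gives $J\le c_0(\mathbb E_Qf-\mathbb E_Pf)\le W_1$. Continuity holds because $\phi\circ f$ and $\varphi\circ f$ are 1-Lipschitz.

(b) Put $f'=\Lambda^{-2}f\circ T$, so that $\kappa(f')\le\kappa(f)/\Lambda$. For $0\le c\le1$, convexity gives $\phi(cx)\le c\phi(x)$, and likewise for $\varphi$. Hence $J(f';P,Q)\ge\Lambda^{-2}J(f;T_\#P,T_\#Q)$.

(c) Let $f$ be a Kantorovich potential with $f(0)=0$. Taylor's inequality gives $J(cf;P,Q)\ge cc_0W_1-C_1c^2b^2$ for some $C_1\ge1$. Take $c=c_0W_1/(2C_1b^2)$, which is at most one. ∎

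### A.2 Proof of Lemma 2

Let $\hat\theta$ be the proximal point of $F'$ at $\theta$, and put $q=2\ell(\theta-\hat\theta)$. Strong convexity gives, for every $\theta'$,

$$F'(\theta')+\ell\|\theta'-\theta\|^2\ge\Psi_{F'}(\theta)+\tfrac\ell2\|\theta'-\hat\theta\|^2. \tag{4}$$

*Changing the objective.* By (4),

$$\begin{aligned}F'(\theta')+\ell\|\theta'-\theta-w\|^2&\ge\Psi_{F'}(\theta)+\tfrac\ell2\|\theta'-\hat\theta\|^2-2\ell\langle\theta'-\hat\theta,w\rangle+\langle q,w\rangle+\ell\|w\|^2\\&\ge\Psi_{F'}(\theta)+\langle q,w\rangle-\ell\|w\|^2 .\end{aligned}$$

At $\theta'=\check\theta+w$, the left side is at most $\Psi_F(\theta)+e$ by (1). Thus

$$\Psi_{F'}(\theta)\le\Psi_F(\theta)+e+\|q\|\|w\|+\ell\|w\|^2 .$$

*Taking the step.* Use (4) at $\theta'=\theta$ and (2) at $\theta'=\hat\theta$. Together they give $\langle\mathbb EG+r,q\rangle\ge\frac12\|q\|^2-2\ell\delta$. Projection does not increase the distance to $\hat\theta$, so

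$$\begin{aligned}\mathbb E\,\Psi_{F'}(\theta^+)&\le F'(\hat\theta)+\ell\,\mathbb E\|\theta-\eta G-\hat\theta\|^2\\&\le\Psi_{F'}(\theta)-\tfrac\eta2\|q\|^2+\eta\|q\|\|r\|+2\eta\ell\delta+\ell\eta^2\mathbb E\|G\|^2 .\end{aligned}$$

Combine the two estimates, using $\ell\le1/\eta$ and

$$\|q\|(\|w\|+\eta\|r\|)-\tfrac\eta2\|q\|^2\le\|w\|^2/\eta+\eta\|r\|^2 .\qquad∎$$

### A.3 The Generator Can Follow the Target

In A.3 and A.4, $C$ denotes constants depending only on $m,d$, the objective and the density bounds. They do not depend on the threshold $K$ introduced below. Constants that do are written $C_K$.

**Lemma 8** *There are vector fields $V_u$ on $\mathbb R^d$, with derivatives up to any prescribed order bounded uniformly in $u$, such that*

$$W_1\big((\mathrm{id}+hV_u)_\#Q_u,\ Q_{u+h}\big)\le Ch^2\qquad(0\le u\le u+h\le1).$$

**Proof** Let $p$ be the target density, let $p_i$ be its marginal on the first $i$ coordinates, and let $p_0=1$. Define

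$$U_i(x)=\int_0^{x_i}\big[p_{i-1}(x_1,\dots,x_{i-1})-p_i(x_1,\dots,x_{i-1},y)\big]\,dy .$$

Then $\operatorname{div}U=1-p$, and $U_i$ vanishes when $x_i\in\{0,1\}$. Put $q_u=1-u+up$ and $V_u=U/q_u$. The flow of $V_u$ preserves $\Omega$, and $\partial_uq_u+\operatorname{div}(q_uV_u)=0$. It therefore carries $Q_u$ to $Q_{u+h}$. One Euler step differs from this flow by at most $Ch^2$. Finally, extend $V_u$ to $\mathbb R^d$ with a bounded extension operator. ∎

Let $\chi_j(z)=(w_j\cdot z-b_j)_+/(2R\sqrt M)$ be the features at initialization, so that $\|\chi(z)\|\le1$. Put $s=(m+3)/2$.

**Lemma 9** *With probability at least $1-1/(M\zeta^4)$, both of the following hold.*

*(a) For every $\theta\in\mathbb R^{d\times M}$ there is a function $v$ with $\|v\|_{H^s(Z)}\le C\|\theta\|$ and $\|\theta\chi-v\|_{L^2(Z)}\le\zeta\|\theta\|$.*

*(b) For every $v\in H^s(Z;\mathbb R^d)$ there is a matrix $\theta$, linear in $v$, with $\|\theta\|\le C\|v\|_{H^s}$ and $\|\theta\chi-v\|_{L^2}\le C\zeta\|v\|_{H^s}$.*

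**Proof** It suffices to treat one output coordinate. For square-integrable $a$, define

$$Sa(z)=\mathbb E_{w,b}\big[a(w,b)(w\cdot z-b)_+\big]/(2R).$$

We first show that the range of $S$, with the quotient norm, is $H^s(Z)$ up to equivalence of norms.

For fixed $w$, integrating over $b$ produces an $H^2$ function of $w\cdot z\in[-\sqrt m,\sqrt m]$. Conversely, every $H^2$ function $\psi$ on this interval has a bounded extension supported in $(-R,R)$, and then $\psi(x)=\int\psi''(b)(x-b)_+\,db$. So the range consists of the functions $\int\psi_w(w\cdot z)\,dw$ with $\int\|\psi_w\|_{H^2(\mathbb R)}^2\,dw<\infty$.

For $v\in H^s(\mathbb R^m)$, Fourier inversion in polar coordinates gives such a representation with $\hat\psi_w(x)=c\,x^{m-1}\hat v(xw)\mathbf 1_{x>0}$, after taking real parts. Its squared norm is at most

$$C\int(1+\|\omega\|^2)^2\|\omega\|^{m-1}|\hat v(\omega)|^2\,d\omega\le C\|v\|_{H^s}^2 .$$

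In the other direction, frequencies $|x|\le1$ of the $\psi_w$ contribute a function with bounded derivatives of every order. The remaining frequencies contribute

$$\hat v(xw)=c\,x^{1-m}\big(\hat\psi_w(x)+\hat\psi_{-w}(-x)\big)\qquad(x>1).$$

The same computation bounds this part in $H^s$. This identifies the range.

Now let $S_M\theta=\theta\chi$. The kernel of $S_MS_M^*$ is an average of $M$ independent kernels bounded by one, whose mean is the kernel of $SS^*$. Hence $\mathbb E\|S_MS_M^*-SS^*\|_{HS}^2\le1/M$. With the stated probability,

$$S_MS_M^*\preceq SS^*+\zeta^2I\qquad\text{and}\qquad SS^*\preceq S_MS_M^*+\zeta^2I .$$

The lemma of Douglas (1966) states that $XX^*\preceq YY^*$ implies $X=YE$ for a linear contraction $E$. Apply it with $Y=[S,\ \zeta I]$ for (a), and with $Y=[S_M,\ \zeta I]$ for (b). ∎

We also use the following composition estimate (Tao, 2006, Lemma A.9, applied after extension from $Z$). If $V$ is smooth and $\|g\|_{L^\infty}\le b$, then

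$$\|V\circ g\|_{H^s(Z)}\le C'\big(1+\|g\|_{H^s(Z)}\big), \tag{5}$$

where $C'$ depends only on $m,d,s,b$ and finitely many derivative bounds for $V$. The linear growth in (5) is what will keep the weights bounded.

Write $h=1/N=\varepsilon\eta$, and define

$$g_\theta(z)=(z_1,\dots,z_d)+\theta\chi(z),\qquad\Phi_k(\theta)=D(P^\varepsilon_{g_\theta},Q_{kh}),$$

$$F_k(\theta)=\Phi_k(\theta)+\varepsilon(1+\|\theta\|^2).$$

The last term appears only in the analysis. Let $\mathcal E$ be the event of Lemma 9 with $\zeta=\varepsilon$. Its probability is at least $1-\varepsilon^2$.

**Lemma 10** *For every $K$, the following holds on $\mathcal E$ when $\varepsilon\le\varepsilon_0(K)$. If $F_k(\theta)\le K\varepsilon$, there is a matrix $v$ with*

$$\|v\|\le C(1+\|\theta\|),\qquad F_{k+1}(\theta+hv)\le(1+Ch)F_k(\theta).$$

**Proof** Lemma 9(a) gives a function $\tilde g$ with

$$\|\tilde g\|_{H^s}\le C(1+\|\theta\|),\qquad\|\tilde g-g_\theta\|_{L^2}\le\varepsilon\|\theta\| .$$

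We first bound $\|\tilde g\|_{L^\infty}$ independently of $K$. Since $\|\theta\|^2\le K$, parts (a) and (c) of Proposition 1 give $W_1(P_{g_\theta},Q_{kh})\le C_K\sqrt\varepsilon$. Thus $z\mapsto\operatorname{dist}(\tilde g(z),\Omega)$ has mean at most $C_K\sqrt\varepsilon$. It is also $C_K$-Lipschitz, because $s>m/2+1$. If it exceeded one anywhere, its mean would be at least a positive constant depending on $K$. For small $\varepsilon$ we conclude that $\|\tilde g\|_{L^\infty}\le\sqrt d+1$.

Put $V=V_{kh}$. By (5) and Lemma 9(b), there is $v$ with

$$\|v\|\le C(1+\|\theta\|),\qquad\|v\chi-V\circ\tilde g\|_{L^2}\le C\varepsilon(1+\|\theta\|).$$

Since $V$ is Lipschitz, the noisy sample $X=g_\theta(z)+\varepsilon\xi$ satisfies

$$\mathbb E\|v\chi(z)-V(X)\|\le C\varepsilon(1+\|\theta\|).$$

Apply Proposition 1(b) to $T=\mathrm{id}+hV$. By Proposition 1(a) and Lemma 8,

$$\Phi_{k+1}(\theta+hv)\le(1+Ch)\Phi_k(\theta)+Ch\varepsilon(1+\|\theta\|)+Ch^2 .$$

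Finally, $h\le\varepsilon$ and $\|\theta+hv\|^2\le\|\theta\|^2+Ch(1+\|\theta\|^2)$. ∎

### A.4 Proof of Theorem 3 and Corollary 4

*Step 1: the hidden weights move little.* Let $\theta_k$ be the matrix of output weights $a_j$ at step $k$. The gradient at the generated sample has norm at most one, and $N\eta=1/\varepsilon$. While the hidden weights remain within distance one of their initial values, summing the updates gives

$$\|a_j\|\le\frac C{\varepsilon\sqrt M},\qquad\|(w_j,b_j)-(w_j,b_j)_{\rm initial}\|\le\frac C{\varepsilon^2M}\le C\varepsilon^4 .$$

By induction these bounds hold throughout, for small $\varepsilon$. The current features therefore differ from $\chi$ by at most $C\varepsilon^4$, and $\|g_k-g_{\theta_k}\|_{L^\infty}\le C\varepsilon^3$.

*Step 2: the hypotheses of Lemma 2.* For $\kappa(f)\le1$, Gaussian integration by parts shows that $x\mapsto\mathbb E\,\phi(f(x+\varepsilon\xi))$ has a $1/\varepsilon$-Lipschitz gradient. So does $\theta\mapsto J(f;P_{g_\theta}^\varepsilon,Q)$. Hence each $F_k$ is $\ell$-weakly convex with $\ell=1/\varepsilon$.

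Write $\theta_{k+1}=\theta_k-\eta G_k$, where $\|G_k\|\le2$, and condition on the past and on $f_k$. By Step 1, the mean of $G_k$ is within $C\varepsilon^2$ of the gradient of $J(f_k;P^\varepsilon_{g_\theta},Q_{(k+1)h})$ at $\theta_k$. Also, $f_k$ is $(\delta_k+C\varepsilon^3)$-optimal for $\Phi_{k+1}(\theta_k)$. Thus (2) holds for $F'=F_{k+1}$ with

$$\delta=\delta_k+C\varepsilon^3,\qquad\|r\|\le2\varepsilon\|\theta_k\|+C\varepsilon^2 .$$

Put $Y_k=\Psi_{F_k}(\theta_k)$, with proximal point $\check\theta$. The definitions give

$$\varepsilon(1+\|\check\theta\|^2)\le F_k(\check\theta)\le Y_k,\qquad\varepsilon(1+\|\theta_k\|^2)\le2Y_k .$$

On $\mathcal E\cap\{Y_k\le K\varepsilon\}$, Lemma 10 gives (1) with $w=hv$ and $e=ChY_k$. Since $h=\varepsilon\eta$ and $\eta\le\varepsilon^3$, each of

$$\|w\|^2/\eta,\qquad\eta\|r\|^2,\qquad\eta\ell\varepsilon^3,\qquad\ell\eta^2$$

is at most $ChY_k$. On this event Lemma 2 yields

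$$\mathbb E[Y_{k+1}\mid\text{past},f_k]\le(1+Ch)Y_k+2\eta\delta_k/\varepsilon . \tag{6}$$

*Step 3: stopping.* Let $\sigma$ be the first $k$ with $Y_k>K\varepsilon$. Since $P_{g_0}=Q_0$, we have $Y_0\le(1+\sqrt d)\varepsilon$. Iterating (6) for the stopped process gives

$$\mathbb E[\mathbf 1_{\mathcal E}Y_{N\wedge\sigma}]\le e^C(3+\sqrt d)\,\varepsilon .$$

Here $C$ does not depend on $K$. Choose $K=2e^C(3+\sqrt d)/\beta$, and then take $\varepsilon_0$ small enough for Lemma 10 and for $\varepsilon_0^2\le\beta/2$. By Markov's inequality, with probability at least $1-\beta$ we have $Y_k\le K\varepsilon$ for all $k\le N$.

The function $\Phi_k$ is 1-Lipschitz, so

$$\Phi_k(\theta_k)\le\Phi_k(\check\theta)+\|\theta_k-\check\theta\|\le Y_k+\varepsilon/4 .$$

Removing the instance noise and replacing $g_{\theta_k}$ by $g_k$ costs at most $C\varepsilon$. This proves the bound on $D$. On the same event $\|\theta_N\|^2\le2K$, so Proposition 1(c) gives the bound on $W_1$. ∎

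For Corollary 4, use noise of standard deviation $\gamma/(2\sqrt d)$. Reflection into $\Omega$ is 1-Lipschitz and fixes $\Omega$, so the target moves by at most $\gamma/2$ in $W_1$. The new density is a mixture of Neumann heat kernels at a fixed time. Its lower bound and derivative bounds are uniform in $P_t$, and Theorem 3 applies. ∎

### A.5 Proof of Theorem 6

Here $C$ is absolute. Put $L=\lambda^{-1/2}$. Since $Nh\le3\lambda$ and $\lambda B\le1/64$, we have $L\le L_k\le2L$. Consider a stage that starts at level $u$ with generated law $P$, and condition on the earlier stages. Define

$$F_k(\theta)=d_{L_k}(P_\theta,Q_{u_k})\quad\text{for }\|\theta\|\le khB,$$

and $F_k=\infty$ elsewhere.

*Step 1: noise restores the Lipschitz budget.* Convolving a function bounded by one with a Gaussian of variance $\sigma^2$ makes it $1/\sigma$-Lipschitz. At $\theta=0$, the block and the target both add noise of variance $\lambda+\lambda^2$. Hence

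$$F_0(0)\le d_L(P,Q_u). \tag{7}$$

*Step 2: the block can follow the target.* For $0\le x\le h$, the flow

$$\dot X_x=\tfrac12\nabla\log q_{u_k-x}(X_x),\qquad X_0\sim Q_{u_k},$$

has law $Q_{u_k-x}$, by the heat equation. By (3), $\mathbb E\|X_x-X_0\|\le xB$. Put

$$w=\frac12\int_0^hA_{u_k-x}\,dx,\qquad T=\mathrm{id}+w\chi .$$

Then $\|w\|\le hB/2$. Using (3) again, together with $\kappa(\chi)\le1$,

$$W_1(T_\#Q_{u_k},Q_{u_{k+1}})\le\frac{h\varepsilon^6}{2B^2}+\frac{h^2B^2}4\le Ch\lambda B^2 .$$

For $\theta\in\operatorname{dom}F_k$, the block's output differs from $y$ by at most $3\lambda B+\lambda\sqrt d$ in mean. Hence $W_1(P_{\theta+w},T_\#P_\theta)\le Ch\lambda B^2$.

If $f$ is admissible for $d_{L_{k+1}}$, then $f\circ T$ is admissible for $d_{L_k}$. Moreover $\theta+w\in\operatorname{dom}F_{k+1}$. Therefore

$$F_{k+1}(\theta+w)\le F_k(\theta)+CLh\lambda B^2\le F_k(\theta)+Ch\varepsilon^3 . \tag{8}$$

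Unlike Lemma 10, this bound has no multiplicative factor.

*Step 3: tracking.* As in A.4, the noise $\lambda\xi'$ makes the gradient of $\theta\mapsto\mathbb E_{P_\theta}f$ Lipschitz with constant $2L/\lambda\le\lambda^{-3}$. So Lemma 2 applies with

$$\ell=\lambda^{-3},\qquad r=0,\qquad\delta=\lambda^5,\qquad\|G\|\le2L,$$

and with (8) in the role of (1). Summing over the $N$ steps gives

$$\mathbb E\,\Psi_{F_N}(\theta_N)\le F_0(0)+C\lambda\varepsilon^3+5\lambda^2B^2+6\lambda^2 .$$

The function $F_N$ is $L$-Lipschitz on its domain, so $F_N(\theta_N)\le\Psi_{F_N}(\theta_N)+\lambda^2$. Using (7) and $\lambda B^2\le\varepsilon^6$, we obtain

$$\mathbb E\,d_L(P_{\theta_N},Q_{u-\lambda})\le d_L(P,Q_u)+C\lambda\varepsilon^3 .$$

*Step 4: summing the stages.* The smoothing bound of Step 1, with $\sigma=1/\varepsilon$, shows that the initial distance is at most $\varepsilon$. There are at most $\varepsilon^{-2}/\lambda$ stages, so the final expected distance is at most $C\varepsilon$. The final level satisfies $u\le2\varepsilon^2/d$, which gives $W_1(Q_u,P_t)\le2\varepsilon$.

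A 1-Lipschitz function vanishing at the origin, composed with projection onto the unit ball, is admissible for $d_L$. Kantorovich–Rubinstein duality completes the proof. ∎

### A.6 Proof of Corollary 7

Project the input onto the cube $[-\varepsilon^{-2},\varepsilon^{-2}]^d$, rescale this cube to $[0,1]^d$, and apply the features of Lemma 9 with $m=d$. These features have norm and Lipschitz constant at most one.

For $Y\sim P_t$,

$$\nabla\log q_u(x)=\frac{\mathbb E[Y\mid Y+\sqrt u\,\xi=x]-x}{u}.$$

The derivatives of order $j$ of the conditional mean are conditional cumulants of $Y$ divided by $u^j$. Since $\|Y\|\le1$ and $u\ge\varepsilon^2/d$, the rescaled score has $H^s$ norm $\varepsilon^{-O(d)}$, uniformly in $u$ and $P_t$.

Lemma 9(b) gives measurable $A_u$ with $\|A_u\|\le B=\varepsilon^{-O(d)}$ and $L^2$ error at most $\zeta B$ on the rescaled cube. The rescaled density of $Q_u$ is at most $\varepsilon^{-O(d)}$. The complement of the cube has probability at most $2de^{-c/\varepsilon^2}$, and $\mathbb E_{Q_u}\|\nabla\log q_u\|^2\le d/u$. By the Cauchy–Schwarz inequality, its contribution to the error is smaller than any power of $\varepsilon$.

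Thus (3) holds for some $\zeta=\varepsilon^{O(d)}$ and $M=\lceil100\zeta^{-4}\rceil$. The event in Lemma 9 does not depend on the target. ∎

## References

Z. Allen-Zhu and Y. Li. Forward super-resolution: How can GANs learn hierarchical generative models for real-world distributions. *ICLR*, 2023.

M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. *ICLR*, 2017.

F. Bach. On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459, 2023.

Y. Balaji et al. Understanding overparameterization in generative adversarial networks. *ICLR*, 2021.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023a.

S. Chen, S. Chewi, H. Lee, Y. Li, J. Lu and A. Salim. The probability flow ODE is provably fast. *NeurIPS*, 2023b.

L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

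C. Chu, K. Minami and K. Fukumizu. Smoothness and stability in GANs. arXiv:2002.04185, 2020.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29, 2019.

R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. AMS*, 17, 1966.

M. Gargiani et al. Convergence analysis of homotopy-SGD for non-convex optimization. Preprint, 2020.

H. Gu, P. Birmpa, Y. Pantazis, L. Rey-Bellet and M. Katsoulakis. Lipschitz-regularized gradient flows and generative particle algorithms for high-dimensional scarce data. arXiv:2210.17230, 2022.

C. Jin, P. Netrapalli and M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

T. Karras, T. Aila, S. Laine and J. Lehtinen. Progressive growing of GANs for improved quality, stability, and variation. *ICLR*, 2018.

T. Karras, S. Laine and T. Aila. A style-based generator architecture for generative adversarial networks. *CVPR*, 2019.

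Q. Lei, J. Lee, A. Dimakis and C. Daskalakis. SGD learns one-layer networks in WGANs. *ICML*, 2020.

T. Lin, C. Jin and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

Z. Malik and Y.-J. Huang. A differential equation approach for Wasserstein GANs and beyond. arXiv:2405.16351, 2024.

A. Mehrjou, B. Schölkopf and S. Saremi. Annealed generative adversarial networks. arXiv:1705.07505, 2017.

T. Milne, É. Bilocq and A. Nachman. Trust the critics: Generatorless and multipurpose WGANs with initial convergence guarantees. arXiv:2111.15099, 2021.

J. Moser. On the volume elements on a manifold. *Trans. AMS*, 120, 1965.

J. Moser. A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa*, 20, 1966.

A. Nitanda and T. Suzuki. Gradient layer: Enhancing the convergence of adversarial training for generative models. *AISTATS*, 2018.

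A. No, T. Yoon, S. Kwon and E. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. *ICML*, 2021.

T. Tao. *Nonlinear Dispersive Equations: Local and Global Analysis*. AMS, 2006.

Z. Zhou, J. Liang, Y. Song, L. Yu, H. Wang, W. Zhang, Y. Yu and Z. Zhang. Lipschitz generative adversarial nets. *ICML*, 2019.

Z. Zhou, J. Liang, Y. Yu and Z. Zhang. Understanding the effectiveness of Lipschitz regularization in the discriminator of generative adversarial nets. Manuscript.
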